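# The Price of Learning What to Measure: A Cube-Root Law for Budget-Constrained Sequential Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential trial that pays for its covariates must learn which ones are worth buying. Husar and Volfovsky treat this as a budgeted semi-bandit and give nearly matching square-root regret bounds for an additive proxy of prognostic value. We study the quantity behind the proxy, the mean squared error of the treatment effect estimate. Consider $N$ units, $p$ correlated Gaussian covariates with $R^2\le1-1/\kappa$, and a total budget that can be moved between batches. We prove that every acquisition rule, assignment mechanism and estimator has worst-case error at least $1+c(\kappa p/N)^{1/3}$ times that of an oracle with the same budget. The bound holds for $p\le N/\kappa\le p^4$ and for every budget from $1/\kappa$ to a small multiple of $p/\kappa$ covariates per unit. A pilot that measures every covariate, followed by a fixed plan, matches the excess error up to the cube root of a logarithm. For small budgets we show that the logarithm is also necessary. In this range, continued adaptation cannot improve on the worst-case exponent of a single pilot.

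## 1 Introduction

Baseline covariates make a randomized trial more precise, but each one has to be paid for. When the useful covariates are unknown, one budget must cover both finding them and measuring them. The DARTS procedure of Husar and Volfovsky [1] divides the budget by Thompson sampling. With $p$ unit-cost covariates and a binding budget $B$, their Bayes regret bound and minimax lower bound are both of order $\sqrt{pB}$, up to a logarithm. They also argue against exploring first and committing afterwards.

Those bounds concern a reward that adds up over covariates and is observed separately for each one. Precision behaves differently, because the value of a set depends on the correlations within it. We ask how closely any design can approach the precision of an oracle. The question draws on three lines of work.

**Efficiency bounds for experiments.** Armstrong [3], Li and Simchi-Levi [4] and Cytrynbaum [5] bound the precision of broad classes of designs, and the latter two also bound the rate of approach to efficiency. In these results the covariate vector is given. Carneiro, Lee and Wilhelm [2] select costly covariates using pre-experimental data. Our upper bound follows their idea and charges those data to the budget.

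**Learning with limited or costly features.** Online sparse regression caps the number of features seen in each round [6], and Cao et al. [7] give a $\sqrt T$ lower bound for it. Merlis, Jang and Cesa-Bianchi [8] obtain $T^{2/3}$ regret from an unknown continuum of noise levels. The closest phenomenon is due to Hao, Lattimore and Wang [9], who show that explore-then-commit has the optimal exponent for data-poor sparse linear bandits. We borrow their separation of rewarding actions from informative ones. They can design the action set, whereas here every subset is available and the separation must come from the covariance matrix.

**Adaptive detection of correlations.** Castro, Lugosi and Savalle [10] bound the power of adaptive sensing through the divergence between the null and individual alternatives. For a cross-covariance of norm $\varepsilon$ between two sets of $m$ variables, that approach shows that order $m/\varepsilon^2$ measurements are needed. Our argument requires $m^2/\varepsilon^2$. We obtain it by mixing over signs and following the posterior as a spin system, in the spirit of [12]. We also use the Gaussian decomposition of [13] and second-moment calculations familiar from sparse PCA [11].

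**Contributions.** **First**, we prove a cube-root lower bound on excess error for all designs and estimators (Theorem 2). **Second**, we match it, up to a logarithm, with an exactly unbiased pilot design (Theorem 1). **Third**, we close the logarithmic gap for small budgets (Theorem 3). The main tool is a detection bound under arbitrary adaptive sampling that loses no logarithm (Lemma 5).

## 2 Sequential Randomized Trial

**Population.** There are $T$ batches of even size $n$, so $N=nT$. Units are i.i.d., the vector $(X,Y(0))\in\mathbb R^{p+1}$ is nondegenerate Gaussian, and $Y(1)=Y(0)+\tau$. The *precision* of a covariate set $S$ is
$$I(S)=1/\operatorname{Var}(Y(0)\mid X_S).$$
For $\kappa\ge2$, the class $\mathcal P_\kappa$ contains all such populations with $I([p])\le\kappa I(\varnothing)$, that is, with $R^2\le1-1/\kappa$.

**Designs.** Before batch $t$, a design chooses $S_t\subseteq[p]$ using past data and its own randomness. It measures those covariates, assigns treatment by any rule based on what it has seen, and observes the outcomes. At the end it reports any estimate $\hat\tau$. Costs are equal, and the budget constraint of [1] is $\sum_t|S_t|\le B$ on every run. Write
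$$k=B/T,\qquad s=\kappa k,\qquad N_\kappa=N/\kappa,\qquad \Lambda=\log(ep/s).$$
We assume $1\le s\le p$. The letters $c,C$ denote positive absolute constants that may change between lines.

**The oracle benchmark.** Maximizing over probability distributions $\pi$ on subsets, let
$$I^*=\max\Big\{\sum_S\pi_SI(S):\ \sum_S\pi_S|S|\le k\Big\}.$$
An oracle that knows the covariance attains variance $4/(NI^*)$, up to rounding to whole batches, by regression adjustment and inverse-variance weighting. If all prognostic covariates fit within $k$, then $I^*=I([p])$. The *excess error* of a design is
$$\mathcal E=\sup_{\mathcal P_\kappa}\ \frac{NI^*}{4}\,\mathbb E(\hat\tau-\tau)^2-1 .$$

The next lemma links estimation to acquisition. We write $S_i$ for the set measured on unit $i$.

**Lemma 1 (Information bound).** *Let $(X,U)$ be centered Gaussian with a covariance allowed by $\mathcal P_\kappa$. Put $Y(z)=U+(z-\frac12)\tau$ with an independent $\tau\sim\mathcal N(0,4/\delta)$. For every design and every $\delta>0$,*
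$$NI^*\mathcal E\ \ge\ NI^*-\mathbb E\sum_iI(S_i)-\delta .$$
*In particular, $\mathcal E\ge0$.*

The proof is in Appendix A.1.

## 3 Minimax rates for covariate acquisition

### 3.1 A pilot design and its error bound

**Algorithm 1 (Pilot, then commit).** The input is $\varepsilon>0$, and every batch uses balanced complete randomization.

1. Measure all $p$ covariates in the first $T_0=\lceil\varepsilon B/p\rceil$ batches.
2. For each $S$ with $|S|\le s/\varepsilon$, regress the pilot control outcomes on $X_S$ and an intercept. Let $\hat\beta_S$ be the slope and $1/\hat I(S)$ the unbiased residual variance estimate.
3. Choose such sets $(S_t)_{t>T_0}$ to maximize $\sum_t\hat I(S_t)$ within the remaining budget.
4. In batch $t>T_0$, let $\hat\tau_t$ be the difference in means of $Y-\hat\beta_{S_t}^\top X_{S_t}$.
5. Return $\hat\tau=\sum_{t>T_0}\hat I(S_t)\hat\tau_t\big/\sum_{t>T_0}\hat I(S_t)$.

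The pilot fixes all slopes and weights. Given the pilot, $\hat\tau$ is therefore unbiased for the average treatment effect in any i.i.d. population with finite means.

**Theorem 1 (Excess error of the pilot design).** *If $\varepsilon=\max\{(p\Lambda/N_\kappa)^{1/3},\,p/B\}\le c$, then Algorithm 1 has $\mathcal E\le C\varepsilon$.*

The proof is in Appendix A.2. It needs no sparsity or eigenvalue condition. The term $p/B$ matters only when the ideal pilot is smaller than one batch.

### 3.2 Lower bound analysis

**Theorem 2 (Minimax lower bound).** *Let $p\ge Cs$ and $1\le K\le p$. Every design that measures at most $K$ covariates per batch satisfies*
$$\mathcal E\ \ge\ c\,\min\left\{1,\ \Big(\frac{p}{N_\kappa}\max\Big\{1,\frac{p}{sK}\Big\}\Big)^{1/3},\ \frac{p}{\sqrt{N_\kappa}}\right\}.$$
*In particular, if $p\le N_\kappa\le p^4$, every design satisfies $\mathcal E\ge c\,(\kappa p/N)^{1/3}$.*

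The proof occupies Appendices A.3–A.6. The hard populations have a number of latent traits proportional to $s$, each with many noisy assays. The outcome depends on the sum of the traits, and the efficient purchase is one assay per trait. The errors of some hidden assays partly cancel, which improves precision by a fraction of order $\varepsilon$.

Every assay has the same joint law with the outcome, so marginal scores cannot find the hidden ones. An efficient purchase reveals only one linear combination of the errors. Learning therefore requires redundant assays, costing of order $sp/\varepsilon^2$ of the $kN$ available measurements. Balancing this share against $\varepsilon$ gives the cube root.

**Theorem 3 (Necessity of the logarithm).** *For each $\gamma\in(0,1)$ there are $c_\gamma,p_\gamma>0$ such that, if $p\ge p_\gamma$ and $p\log p\le N_\kappa\le p^{4-\gamma}/s^{12}$, every design satisfies*
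$$\mathcal E\ge c_\gamma\,(\kappa p\log p/N)^{1/3}.$$

The proof is in Appendix A.7. Both lower bounds allow the design to choose a new set after every unit.

**Corollary 1 (Minimax rate).** *Suppose $p\ge Cs$, $Cp\Lambda\le N_\kappa\le p^4$ and $p/B\le(p\Lambda/N_\kappa)^{1/3}$. Then*
$$c\Big(\frac{\kappa p}{N}\Big)^{1/3}\le\ \inf_{\rm designs}\mathcal E\ \le C\Big(\frac{\kappa p\log(ep/s)}{N}\Big)^{1/3}.$$
*The right side is the exact order when $s$ is a fixed fraction of $p$, and also in the range of Theorem 3.*

### 3.3 Practical considerations

**Trial size.** In this range, coming within a factor $1+\varepsilon$ of the oracle takes $\kappa p/\varepsilon^3$ units, up to a logarithm. The budget enters only through that logarithm, because extra money helps the oracle as well as the learner.

**Regret.** The excess accumulated over batches, $T\mathcal E$, is at least $c(\kappa p/n)^{1/3}T^{2/3}$. No change to the reward, sampler, rerandomization or estimator in DARTS removes this term.

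**Pacing.** Limiting the spending per batch can be costly. When $s$ and $K$ are bounded, Theorem 2 keeps the excess above a constant until $N_\kappa$ is of order $p^2$. The pilot needs only order $p\log p$.

## 4 Limitations and discussion

### 4.1 Limitations

The results are worst-case statements with unoptimized constants. They are compatible with good performance of DARTS on particular populations, and they do not bear on its bounds for the additive proxy. The hard populations contain strongly collinear assays. Theorem 1 assumes Gaussian data, a constant effect and a known bound $\kappa$, and Algorithm 1 searches over subsets exhaustively.

### 4.2 Discussion and future work

Under a total budget, one round of learning attains the minimax exponent for all $N_\kappa$ up to $p^4$. Outside the two exact cases in Corollary 1, a factor $\Lambda^{1/3}$ remains between our bounds. We do not determine the rate beyond $p^4$, under unequal costs, or for polynomial-time designs.

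## A Technical appendices

### A.1 Proof of Lemma 1

Given the design's randomness, its decisions are functions of observed data. The likelihood of $\tau$ is thus proportional to
$$\prod_i\exp\Big\{-\tfrac12I(S_i)\big(Y_i-(Z_i-\tfrac12)\tau-\beta_{S_i}^\top X_{i,S_i}\big)^2\Big\},$$
where $Z_i\in\{0,1\}$ is the assignment and $\beta_S$ is the population slope. The posterior variance is $4/(\delta+\sum_iI(S_i))$. Worst-case risk is at least Bayes risk, so Jensen's inequality gives
$$1+\mathcal E\ge \frac{NI^*}{\delta+\mathbb E\sum_iI(S_i)}.$$
Now use $x\ge2-1/x$. The last claim follows from $\sum_iI(S_i)\le NI^*$ as $\delta\to0$. ∎

### A.2 Proof of Theorem 1

Since $\varepsilon B/p\ge1$, the pilot costs at most $2\varepsilon B$ and uses at most $\varepsilon T$ batches. It contains $n_0\ge\varepsilon kN/(2p)\ge s\Lambda/(2\varepsilon^2)$ controls.

**A good plan exists.** Some optimal $\pi$ is supported on at most two sets. Sets larger than $s/\varepsilon$ have total mass at most $\varepsilon/\kappa$, and $I(S)\le\kappa I(\varnothing)\le\kappa I^*$. Replacing them by $\varnothing$ therefore loses at most $\varepsilon I^*$. Use each resulting set in $\lfloor(1-2\varepsilon)\pi_ST\rfloor$ batches, and use $\varnothing$ in the other post-pilot batches. This plan $(S_t^\circ)$ is feasible. Since $\kappa/T\le p/B\le\varepsilon$,
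$$\sum_tI(S_t^\circ)\ge(1-3\varepsilon)TI^*-2\kappa I^*\ge(1-5\varepsilon)TI^*.$$

**Uniform estimation error.** Put
$$a_S=I(S)/\hat I(S),\qquad b_S=I(S)\operatorname{Var}\big(Y(0)-\hat\beta_S^\top X_S\mid\text{pilot}\big),$$
where the variance refers to a new unit. With $d=|S|$, Gaussian regression theory gives $a_S\sim\chi^2_{n_0-d-1}/(n_0-d-1)$ and $b_S-1\sim\chi^2_d/\chi^2_{n_0-d}$, a ratio of independent variables.

For $2\le r\le\nu/8$ we have the standard bounds
$$\|\chi^2_\nu/\nu-1\|_r\le C\sqrt{r/\nu},\qquad \|\nu/\chi^2_\nu\|_r\le C,\qquad \|\chi^2_d\|_r\le C(d+r).$$
Hölder's inequality then gives $\|b_S/a_S^2-1\|_r\le C\sqrt{r/n_0}$ whenever $\max(2,d)\le r\le cn_0$. Define
$$\Delta=\max_{|S|\le s/\varepsilon}\frac{|b_S/a_S^2-1|}{1+|S|/s}.$$
The sets with $2^j\le1+|S|/s<2^{j+1}$ number at most $e^{r_j}$, where $r_j=2^{j+1}s\Lambda$. For the sets that occur, $|S|\le r_j\le8\varepsilon n_0$. Taking $r_j$-th moments within each class yields
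$$\|\Delta\|_2\le C\sum_{j\ge0}2^{-j}\sqrt{r_j/n_0}\le C\varepsilon .$$

**Variance.** Given the pilot, the mean squared error is
$$\frac4n\cdot\frac{\sum_tI(S_t)\,b_{S_t}/a_{S_t}^2}{\big(\sum_t\hat I(S_t)\big)^2}.$$
The numerator is at most $TI^*(1+2\Delta)$, because $\sum_tI(S_t)\le TI^*$ and $\sum_tI(S_t)|S_t|/s\le\kappa I^*B/s=TI^*$.

Let $\omega_t$ be probability weights proportional to $I(S_t^\circ)$. By step 3 of the algorithm and Jensen's inequality,
$$\Big(\sum_t\hat I(S_t)\Big)^{-2}\le\Big(\sum_t\hat I(S^\circ_t)\Big)^{-2}\le\frac{\sum_t\omega_ta_{S_t^\circ}^2}{(1-5\varepsilon)^2(TI^*)^2}.$$
Hence $1+\mathcal E\le(1-5\varepsilon)^{-2}\sup\mathbb E[(1+2\Delta)a_S^2]\le1+C\varepsilon$, where the supremum is over populations and admissible $S$. ∎

### A.3 The hard populations

Let
$$m=\lceil400s\rceil,\qquad M=2m,\qquad q=\lfloor p/M\rfloor,\qquad N'=kN/M.$$
The assumption $p\ge Cs$ makes $q$ as large a constant as we need. Also $mq\ge p/4$ and $N_\kappa/802\le N'\le N_\kappa$. The budget reads $\sum_i|S_i|\le MN'$.

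Arrange $Mq$ covariates in $M$ groups of size $q$. Call the first $m$ groups *left* and the others *right*. Any remaining covariates are independent noise, and we delete them from the sets $S_i$. For $j$ in group $a$, put
$$X_j=\Phi/\sqrt M+L(\xi_a-\bar\xi)+W_j,\qquad U=\Phi+\zeta .$$
Here $\Phi\sim\mathcal N(0,\kappa-1)$, $\zeta\sim\mathcal N(0,1)$, $\xi\sim\mathcal N(0,\mathrm{Id}_M)$ and $W\sim\mathcal N(0,\Sigma)$ are independent. Since $\operatorname{Var}U=\kappa$ and $\operatorname{Var}(U\mid X)\ge1$, the covariance is allowed by $\mathcal P_\kappa$. We let $L\to\infty$ with everything else fixed.

Draw a hidden set $A$ by choosing one covariate uniformly and independently from each group. Give its elements independent uniform signs $\sigma_j$. Let $u$ and $v$ be the signed indicator vectors of its left and right halves. For $\varepsilon\le1/2$, set
$$\Sigma=\mathrm{Id}-\eta(uv^\top+vu^\top),\qquad \eta=\varepsilon/m .$$
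Its spectrum lies in $[1-\varepsilon,1+\varepsilon]$. The *null* model is $\Sigma=\mathrm{Id}$.

Call $S$ *covering* if it meets every group. At most $N'$ units have covering sets. Define the *waste* $w(S)$ as $|S|-M$ for covering sets and $|S|$ otherwise. Consider the event that the design finds $A$ cheaply:
$$\mathcal S=\Big\{\sum_iw(S_i)\le36\varepsilon MN',\quad\sum_i|S_i\cap A|>MN'/400\Big\}.$$
Regard $\tau$ in Lemma 1 as part of the design's randomness. The design then becomes a randomized *rule* that selects each $S_i$ from earlier observations $(X_S,U)$.

**Lemma 2.** *If this rule has $\limsup_{L\to\infty}\Pr(\mathcal S)\le1/400$ for every $\delta>0$, then $\mathcal E\ge c\varepsilon$.*

*Proof.* We first compute the limiting precisions. As $L\to\infty$, the best linear predictor $\beta^\top X_S$ of $\Phi$ is forced to have equal coefficient sums in all groups. For covering $S$, let
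$$\nu(S)=\min\{\beta^\top\Sigma\beta:\ \operatorname{supp}\beta\subseteq S,\ \text{every group sum equals }M^{-1/2}\}.$$
Then $\operatorname{Var}(\Phi\mid X_S)\to\min_x\{(\kappa-1)(1-x)^2+x^2\nu(S)\}$. It follows that
$$I(S)\to h(1/\nu(S)),\qquad h(y)=1-\frac1{\rho+y},\qquad\rho=\frac\kappa{\kappa-1}\in(1,2].$$
For other sets, $I(S)\to h(0)=1/\kappa$. There are finitely many $(S,A,\sigma)$, so we may work with these limits.

Put $\lambda=h(1)-h(0)\le1/2$. Then $\lambda-h'(1)=1/(\rho(\rho+1)^2)\ge1/18$. The map $\nu\mapsto h(1/\nu)$ has derivative $-(1+\rho\nu)^{-2}$, whose magnitude is at most $1$, and is at least $1/9$ when $\nu\le1$.

Suppose a covering set has $m_a$ elements in group $a$. Under the null, $\nu(S)=M^{-1}\sum_a1/m_a\ge M/|S|$. Under the alternative, $\Sigma\succeq\mathrm{Id}-\varepsilon\operatorname{diag}(1_A)$. For this diagonal matrix, a group meeting $S\cap A$ contributes $1/(m_a+\varepsilon/(1-\varepsilon))\ge1/m_a-2\varepsilon$ in place of $1/m_a$. So $\nu(S)$ falls below its null value by at most $2\varepsilon|S\cap A|/M$. Bounding the concave function $h$ by its tangent at $1$ gives
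$$I(S)\le\frac1\kappa+\frac{\lambda|S|-w(S)/18+2\varepsilon|S\cap A|}{M}.\tag{1}$$
This also holds for noncovering sets, and it implies $NI^*\le804N'$.

The oracle can take one covariate per group, including exactly those elements of $A$ with positive sign. If there are $r_1$ of them on the left and $r_2$ on the right, this set has $\nu=1-\varepsilon r_1r_2/m^2$. Give it mass $k/M$ and give the rest to $\varnothing$. Since $\mathbb Er_1r_2=m^2/4$,
$$\mathbb E\,NI^*\ge N/\kappa+(\lambda+\varepsilon/36)N'.$$

Summing (1), and separating the two ways in which $\mathcal S$ can fail, gives
$$\sum_iI(S_i)\le N/\kappa+\lambda N'+\varepsilon N'/200+2\varepsilon N'\,1_{\mathcal S}.$$
Average Lemma 1 over $(A,\sigma)$, let $L\to\infty$, and then let $\delta\to0$. The result is $804N'\mathcal E\ge(1/36-1/100)\varepsilon N'$. ∎

We also record a second-moment identity. Let $\ell,\ell'$ be the likelihood ratios of $W_S$ against the null under two alternatives $(A,\sigma)$ and $(A',\sigma')$. With $R_1=\langle u_S,u'_S\rangle$ and $R_2=\langle v_S,v'_S\rangle$, Gaussian integration gives
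$$\mathbb E_0[\ell\ell']=\det\big(\mathrm{Id}-(\Sigma_S-\mathrm{Id})(\Sigma'_S-\mathrm{Id})\big)^{-1/2}=\frac1{1-\eta^2R_1R_2}.\tag{2}$$
Indeed, the matrix product equals $\eta^2(R_2\,u_Su_S'^\top+R_1\,v_Sv_S'^\top)$. Note that $\eta^2|R_1R_2|\le1/4$.

### A.4 Two auxiliary lemmas

The first lemma bounds an adaptively sampled noise matrix without the logarithm in general matrix martingale inequalities. The symbol $\circ$ denotes the entrywise product.

**Lemma 3.** *Let each $g_i\sim\mathcal N(0,\mathrm{Id}_M)$ be independent of the past. Let $D_i\subseteq[M]$ be predictable, with $\sum_i|D_i|\le\theta$ always. Let $H_i$ be predictable symmetric matrices supported on $D_i\times D_i$, with zero diagonal and entries in $[-1,1]$. For every $\delta>0$ there is $C_\delta$ such that $J_t=\sum_{i\le t}H_i\circ g_ig_i^\top$ satisfies*
$$\Pr\Big(\max_t\|J_t\|>C_\delta(\sqrt\theta+M)\Big)\le\delta .$$

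*Proof.* Enlarge $\theta$ so that $\theta\ge M^2$.

**Levels.** Put $b_l=2^lM$. The *level* of a coordinate at step $i$ is the least $l\ge0$ such that it lies in at most $b_l$ of the sets $D_1,\dots,D_i$. Only levels with $b_l\le2\theta$ occur. Let $V_l$ contain the coordinates whose final level is at least $l$, and put $\alpha_l=b_l|V_l|$. For $l\ge1$, each member of $V_l$ is sampled more than $b_l/2$ times. Therefore
$$\sum_l\alpha_l\le M^2+4\theta\le5\theta .$$
Write $J_t=\sum_lJ_t^l$ by assigning each entry of each summand to the smaller current level of its two coordinates. Index $J^l$ by the order in which coordinates reach level $l$, breaking ties by name. This indexing is predictable.

**One direction.** Fix a unit vector $z$ in that indexing. The increments of $z^\top J_t^lz$ are $g_i^\top\Xi_ig_i$, where $\Xi_i$ is predictable and symmetric with zero trace and $\|\Xi_i\|_F\le1$. Each pair of coordinates is assigned to level $l$ at most $2b_l$ times, so $\sum_i\|\Xi_i\|_F^2\le2b_l$.

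For $|\psi|\le1/4$, the conditional expectation of $\exp(\psi g_i^\top\Xi_ig_i)$ is at most $\exp(2\psi^2\|\Xi_i\|_F^2)$. The maximal inequality for nonnegative supermartingales gives
$$\Pr\Big(\max_t|z^\top J_t^lz|>C(\sqrt{b_lx}+x)\Big)\le2e^{-x}.$$

**All submatrices.** For $r'\le r\le M$, take a $1/4$-net of the unit sphere on each $r'$-subset of the first $r$ indices. These nets contain at most $\binom r{r'}9^{r'}\le e^{C\sqrt{rr'}}$ points in total. Choose $x=C_\delta\sqrt{rr'}+\log(2\theta/b_l)$. For large $C_\delta$, the failure probabilities sum to at most $\delta$ over all $l,r,r'$.

Since $\sqrt{rr'}\le b_l$, each corresponding principal submatrix of $J_t^l$ then has norm at most $C_\delta\{b_l^{1/2}(rr')^{1/4}+(\theta b_l)^{1/4}\}$. Taking $r=|V_l|$ and the subset $V_j$, we obtain for all $t$ and all $j\ge l$
$$\|J_t^l[V_j,V_j]\|\le C_\delta\big\{2^{-(j-l)/4}(\alpha_l\alpha_j)^{1/4}+(\theta b_l)^{1/4}\big\}.$$

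**Assembly.** The block $G_j=J_t[V_j\setminus V_{j+1},V_j]$ involves only levels $l\le j$. By Cauchy–Schwarz and geometric summation,
$$\sum_j\|G_j\|^2\le C_\delta\Big\{\sum_j\sum_{l\le j}2^{-(j-l)/4}(\alpha_l+\alpha_j)+\sum_j\sqrt{\theta b_j}\Big\}\le C_\delta\theta .$$
For a unit vector $z$, let $z_j$ be its restriction to $V_j\setminus V_{j+1}$. Then
$$|z^\top J_tz|=\Big|\sum_jz_j^\top G_j(z_j+2z_{V_{j+1}})\Big|\le2\sum_j\|z_j\|\,\|G_j\|\le C_\delta\sqrt\theta .\qquad∎$$

**Lemma 4.** *Let $\sigma\in\{\pm1\}^M$ have law proportional to $\exp(\sigma^\top J\sigma/2)$, where $J$ is symmetric and $\|J\|\le1/8$. Then $\mathbb Ee^{\langle z,\sigma\rangle}\le e^{\|z\|^2}$ for every $z$. Consequently $\mathbb E\langle z,\sigma\rangle^2\le2\|z\|^2$ and $\mathbb E\langle z,\sigma\rangle^4\le C\|z\|^4$.*

*Proof.* We use the decomposition of [13]. Put $\Gamma=J+\frac38\mathrm{Id}$, and give $(\sigma,y)$ the joint density proportional to $\exp(\langle y,\sigma\rangle-y^\top\Gamma^{-1}y/2)$. Its $\sigma$-marginal is the stated law. Given $y$, the signs are independent with means $\tanh y_j$. Hoeffding's lemma gives
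$$\mathbb E[e^{\langle z,\sigma\rangle}\mid y]\le\exp(\|z\|^2/2+\langle z,\tanh y\rangle).$$
The law of $y$ is symmetric, and its negative log density has Hessian at least $\Gamma^{-1}-\mathrm{Id}\succeq\mathrm{Id}$. Under this Hessian bound, every Lipschitz $f$ satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{\mathrm{Lip}(f)^2/2}$ (Bakry–Émery and Herbst; see [14, Chapter 5]). Apply this to the odd function $f(y)=\langle z,\tanh y\rangle$. ∎

### A.5 An adaptive detection bound

**What a purchase reveals.** Suppose $S$ is covering and at least $m$ of its elements are the only member of $S$ in their group. Let $F$ be the set of those elements. In all other cases let $F=\varnothing$. Put $D=S\setminus F$. Then
$$|D|\le3w(S).\tag{3}$$
For noncovering sets, $|D|=w(S)$. If $F\ne\varnothing$, then $|D|\le2w(S)$. In the remaining case $w(S)>m$ and $|D|=2m+w(S)$.

The *reduced observation* consists of $W_D$ and, if $F\ne\varnothing$, the single number $V=|F|^{-1/2}\sum_{j\in F}W_j$. It suffices to study rules that see reduced observations. To see this, replace each $W_j$ with $j\in F$ by the average over $F$ in the formula for $X_S$. The result, together with $U$, can be generated from $(W_D,V)$ and independent variables $(\Phi,\zeta,\xi)$.

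The true $X_S$ is recovered by shifting $\xi$ by $x/L$, where $x$ lists the deviations from that average and sums to zero. Conditioning on $W$, this shift costs at most $\mathbb E\|x\|/L\le\sqrt{2M}/L$ in total variation per unit. The total error vanishes as $L\to\infty$.

**Exposure.** Fix $A$. For unit $i$, let $d_1,d_2$ count the left and right elements of $D_i\cap A$. Let $f_1,f_2$ do the same for $F_i\cap A$. Define the *exposure*
$$e_i=(d_1+d_2)1\{d_1d_2>0\}+\frac{d_1f_2+d_2f_1}{m}+\frac{f_1f_2}{m^2}.$$
A transcript includes the rule's own randomness. Let $P_0$ be its null law, $P_\sigma$ its law under $(A,\sigma)$, and $P_A$ the average of $P_\sigma$ over signs.

**Lemma 5.** *For every $\delta>0$ there is $\gamma_0>0$ with the following property. If $\varepsilon\le\gamma_0$ and a rule, which may know $A$, always stops with $\eta^2\sum_ie_i\le\gamma_0$, then $\mathrm{TV}(P_0,P_A)\le\delta$.*

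*Proof.* Let $Q_\sigma$ be the law in which $W_D$ follows the alternative but $V$ is an independent standard normal. Let $Q$ be its average over signs. We compare $Q$ with both $P_0$ and $P_A$.

**The posterior under $Q$.** We have $\det\Sigma_D=1-\eta^2d_1d_2$ and
$$\Sigma_D^{-1}=\mathrm{Id}+\frac{\eta(u_Dv_D^\top+v_Du_D^\top)+\eta^2(d_2u_Du_D^\top+d_1v_Dv_D^\top)}{1-\eta^2d_1d_2}.$$
The determinant and the diagonal do not depend on $\sigma$. The posterior after $t$ units is therefore proportional to $\exp(\sigma^\top J_t\sigma/2)$, where
$$J_t=2\eta\sum_{i\le t}H_i\circ W_{i,A}W_{i,A}^\top .$$
Each $H_i$ is predictable and symmetric, with zero diagonal and entries in $[-1,1]$. It is supported on $D_i\cap A$ and vanishes when $d_1d_2=0$.

Apply Lemma 3 under $P_0$ with $\theta=\gamma_0/\eta^2$. With probability at least $1-\delta/2$,
$$\max_t\|J_t\|\le C_\delta(\sqrt{\gamma_0}+\varepsilon)\le1/8$$
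for small $\gamma_0$. Stop the rule as soon as $\|J_t\|>1/8$. The original total variation exceeds the stopped one by at most the $P_0$-probability of this stop. It thus suffices to bound the stopped total variation by $\delta/2$. Lemma 4 now applies to the posterior under $Q$ before every executed step.

**Comparing $Q$ with $P_0$.** Let $\sigma,\sigma'$ be independent posterior draws. By (2) and Lemma 4, the chi-square divergence of the next observation from the null is
$$\mathbb E\frac1{1-\eta^2R_1R_2}-1\le2\eta^2\,\mathbb E|R_1R_2|\le4\eta^2\sqrt{d_1d_2}\le2\eta^2e_i .$$
The chain rule and $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(Q\|P_0)\le2\gamma_0$.

**Comparing $Q$ with $P_A$.** Let $O_1,O_2$ be the sums of the left and right signs in $F_i\cap A$. The covariances of $(W_D,V)$ under $Q_\sigma$ and $P_\sigma$ differ only in the row and column of $V$. Since $|F_i|\ge m$ whenever $V$ is present, their squared Frobenius distance is at most
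$$4\eta^2O_1^2O_2^2/m^2+2\eta^2(d_1O_2^2+d_2O_1^2)/m .$$
Both spectra lie in $[1/2,3/2]$, so the one-step KL divergence is at most a constant times this quantity. By Lemma 4 and Cauchy–Schwarz, its posterior mean under $Q$ is at most $C\eta^2e_i$. Convexity and the chain rule give
$$\mathrm{KL}(Q\|P_A)\le\mathbb E_\sigma\mathrm{KL}(Q_\sigma\|P_\sigma)\le C\gamma_0.$$

Two applications of Pinsker's inequality bound the stopped total variation by $C\sqrt{\gamma_0}\le\delta/2$. ∎

### A.6 Proof of Theorem 2

Work with reduced observations, and take $\gamma_0$ from Lemma 5 with $\delta=1/1000$. Halt the rule just before its waste would exceed $36\varepsilon MN'$. This does not affect runs in $\mathcal S$.

Put $\phi=\min(1,K/q)\le C\min(1,sK/p)$. Fix a set $S_i$ and average over $A$, whose two halves are independent. The first term of $e_i$ is at most $\min(d_1+d_2,\,2d_1d_2)$, so its mean is at most $\phi|D_i|/q$. Since $\mathbb Ef_1,\mathbb Ef_2\le m/q$,
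$$\mathbb E_Ae_i\le2\phi|D_i|/q+1\{F_i\ne\varnothing\}/q^2 .$$
Under $P_0$ the run is independent of $A$. By (3), the waste limit and $mq\ge p/4$,
$$\eta^2\,\mathbb E_A\mathbb E_0\sum_ie_i\le C\Big(\frac{\varepsilon^3N'\phi}{p}+\frac{\varepsilon^2N'}{p^2}\Big),\qquad \mathbb E_A\mathbb E_0\sum_i|S_i\cap A|\le\frac{MN'}q .$$

For each $A$, add a second halt just before $\eta^2\sum_ie_i$ would exceed $\gamma_0$. On $\mathcal S$, either this halt occurs or the executed sets have total overlap with $A$ above $MN'/400$. Both events are determined by the halted transcript. Lemma 5 and Markov's inequality give
$$\Pr(\mathcal S)\le\frac1{1000}+\frac C{\gamma_0}\Big(\frac{\varepsilon^3N'\phi}{p}+\frac{\varepsilon^2N'}{p^2}\Big)+\frac{400}q .$$
Choose $\varepsilon=c\min\{1,(p/(N'\phi))^{1/3},p/\sqrt{N'}\}$. For small $c$ and large $q$, the right side is below $1/400$. Lemma 2 completes the proof. ∎

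### A.7 Proof of Theorem 3

Use the same populations, with $\varepsilon=c_\gamma(p\log p/N_\kappa)^{1/3}$ and $\beta=\gamma/6$. The hypotheses imply $s\le p^{1/4}$. Hence $q\ge cp^{3/4}$ and $M^2q^{\beta-1}\to0$ as $p\to\infty$. We now let the rule see all of $W_{S_i}$, which can only help it. As before, halt it at the waste limit.

Call a unit *narrow* if its set is covering and has fewer than $2M$ elements, and *wide* otherwise. There are at most $N'$ narrow units. Wide units have $|S_i|\le2w(S_i)$, so their sizes sum to at most $72\varepsilon MN'$. Redefine the exposure as
$$e_i=|S_i\cap A|\ \ \text{(wide)},\qquad e_i=\binom{|S_i\cap A|}2\ \ \text{(narrow)},$$
and put $\theta=\beta\log q/(2\eta^2)$.

If $\sum_ie_i\le\theta$, then $\sum_i|S_i\cap A|\le N'+\theta\le MN'/400$ for large $p$. This uses $M\ge800$ and $\theta/(MN')=O_\gamma(s/p)$. It therefore suffices to show $\Pr(\sum_ie_i>\theta)\le1/400$.

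**Stopped second moments.** Let $\mathcal L_{A,\sigma}$ be the likelihood ratio against $P_0$, stopped just before the exposure of $A$ would exceed $\theta$. Take two alternatives with $|A\cap A'|=r$. At each step, $|R_1R_2|\le(r-1)_+e_i$.

While both ratios are running, (2) shows that their product grows in conditional mean by a factor at most $\exp(2\eta^2(r-1)_+e_i)$. After either one stops, the product is a martingale. Thus
$$\mathbb E_0[\mathcal L_{A,\sigma}\mathcal L_{A',\sigma'}]\le q^{\beta(r-1)_+}.$$

For a set $E$ of one or two covariates from distinct groups, put $\mu(E)=\mathbb E_{A,\sigma}[\mathcal L_{A,\sigma}1\{E\subseteq A\}]$. Given $E\subseteq A\cap A'$, the remaining overlap is $\mathrm{Binomial}(M-|E|,1/q)$. Also $(1+q^{\beta-1})^M\le1+2Mq^{\beta-1}\le3$ for large $p$. Therefore
$$\mathbb E_0\mu(\{j\})=1/q,\qquad\operatorname{Var}_0\mu(\{j\})\le2Mq^{\beta-3},\qquad\mathbb E_0\mu(\{j,j'\})^2\le3q^{\beta-4}.\tag{4}$$

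**Counting exposures.** For a singleton $E$, let $n_E$ count the wide units that measure it. For a pair $E$, let $n_E$ count the narrow units that measure both elements. Put $\omega_E=\min(1,n_E/\theta)$. Exposure above $\theta$ implies $\sum_{E\subseteq A}\omega_E\ge1$. Changing measure at the stopping time gives
$$\Pr\Big(\sum_ie_i>\theta\Big)\le\mathbb E_0\sum_E\omega_E\,\mu(E).$$

The singleton weights sum to at most $xq$, where
$$x=\frac{72\varepsilon MN'}{\theta q}\le\frac{C\varepsilon^3N'}{\beta p\log p}\le\frac{Cc_\gamma^3}\beta .$$
By (4) and Cauchy–Schwarz, singletons contribute at most $x+(2xM^2q^{\beta-1})^{1/2}$. This is below $1/800$ for small $c_\gamma$ and large $p$.

The pair weights sum to at most $2M^2N'/\theta$, and there are at most $M^2q^2$ pairs. By (4) and Cauchy–Schwarz, the square of their contribution is at most
$$\frac{C\varepsilon^2N'M^2q^{\beta-2}}{\beta\log p}\le C_\gamma N_\kappa^{1/3}s^4p^{\beta-4/3}\le C_\gamma p^{-\gamma/6}.$$
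The pair contribution is thus also below $1/800$ for large $p$. Lemma 2 completes the proof. ∎
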